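\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\SP}{\mathscr{P}}
\newcommand{\PR}{\mathscr{P}_{\varrho}(\mathbf{R}^2)}
\newcommand{\W}{\mathrm{W}}
\newcommand{\TC}{\mathbb{T}_{C_\varrho}}
\newcommand{\ID}{\mathrm{id}}
\newcommand{\ONE}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\title[Tangent cone of monotone plans: a short proof]
{A short proof of the characterization of the tangent cone of monotone
transport plans on the line.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tangent cone, monotone transport plans, Wasserstein distance.}

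\begin{document}

\begin{abstract}
Sedjro and Westdickenberg proved that a plan is tangent to the monotone plans
in $\R\times\R$ with first marginal $\varrho$ exactly when it splits mass only
at atoms of $\varrho$. We give a short and elementary proof. One step function
makes room for the splitting, and one smooth function cancels it in
$L^2(\varrho)$.
\end{abstract}

\maketitle

\section{Introduction.}

A velocity field cannot move the mass of a single point in several directions.
For this reason the geometric tangent cone to the Wasserstein space at a
measure $\varrho$ is built from plans, which attach a distribution of
velocities to each point; see \cite{AGS,G1}. Motivated by a variational scheme
for the Euler equations \cite{CSW}, Sedjro and Westdickenberg \cite{SW}
considered the variant $\TC$ in which optimal plans are replaced by monotone
ones. On the line the two cones agree. The main result of that paper,
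\cite[Theorem 3.7]{SW}, says that $\TC$ is a closed convex cone, whose elements
are induced by a map over the diffuse part of $\varrho$ and are arbitrary over
the atoms.

The difficulty is to show that all such plans are tangent, since mass leaving
an atom runs into the mass nearby. In \cite{SW}, convexity of $\TC$ is proved
first, from the convexity of the set of monotone plans and a stability estimate
for sums of plans \cite{G1}. Together with two approximation lemmas, this
reduces the problem to maps and to a single atom, around which a shrinking gap
is opened. Aussedat returned to the one-dimensional statement in \cite{A1} (a
proof we have not been able to consult). In \cite{A2} the same author described
the centred geometric tangent cone in every dimension, using metric
projections, orthogonal complements and Zaj\'{\i}\v{c}ek's theorem. There is
also an earlier Lagrangian counterpart: Brenier, Gangbo, Savar\'e and
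Westdickenberg \cite[Section 2.2]{BGSW} found the tangent cones to the set of
nondecreasing functions in $L^2(0,1)$ by polarity, from a description of the
normal cones.

The proof below rests on the observation that the perturbation which makes room
at the atoms \emph{does not have to be small}. We add to the velocity a
nondecreasing step function $h$ with large jumps at finitely many atoms. Since
$h$ depends on position only, it can then be cancelled, up to a small error in
$L^2(\varrho)$, by a smooth function. The only cost is a shorter time step.
This treats the atoms and the diffuse part in one formula, and convexity of
$\TC$ becomes a consequence of the characterization. No gluing of plans,
completeness, projection or duality is needed. Beyond basic integration theory
and the disintegration that defines the distance, we use only the density of
$C_c^\infty(\R)$ in $L^2(\varrho)$.

Several ingredients are known. That a monotone set has countably many jumps,
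and that $\ID+\tau\varphi$ is nondecreasing for $\varphi\in C_c^\infty(\R)$ and
small $\tau$, are classical facts, both used in \cite{SW}. In particular,
Proposition~\ref{P:nec} is the argument of \cite{SW} with an inequality in
place of a Cauchy sequence. Kinks of convex functions serve to split mass in
\cite{G2,A2}, and $h$ is the slope of such a function. Its cancellation is an
explicit instance of the stability of the tangent cone under sums and changes
of sign, found in \cite{G1}. What this note contributes is the direct
construction in Proposition~\ref{P:suf}. None of the results just cited is
assumed.

Section~\ref{S:not} fixes the notation. Section~\ref{S:pre} contains two
elementary lemmas and the statement of the theorem. In Section~\ref{S:cone} we
check that the plans splitting mass only at atoms form a convex cone, and in
Section~\ref{S:char} we identify this cone with $\TC$.

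\section{Notation and Definitions.}\label{S:not}

\begin{itemize}
\item $\SP_2(\R^k)$ is the set of Borel probability measures on $\R^k$ with
finite second moment, $\pi^i$ is the $i$-th coordinate, and $\#$ denotes the
push-forward.
\item For $\nu,\nu'\in\SP_2(\R)$, the number $\W(\nu,\nu')^2$ is the infimum of
$\int|v-v'|^2\,d\alpha$ over all couplings $\alpha$ of $\nu$ and $\nu'$.
\item A measure $\varrho\in\SP_2(\R)$ is fixed throughout. Its set of atoms $A$
is countable, possibly finite or empty. We write $m_a:=\varrho(\{a\})$ and let
$\bar\varrho$ be the restriction of $\varrho$ to $A^c:=\R\setminus A$. Thus
$\bar\varrho$ vanishes on countable sets.
\item $\PR$ is the set of $\mu\in\SP_2(\R^2)$ with $\pi^1\#\mu=\varrho$. We
disintegrate such a plan as $\mu(dx,dv)=\mu_x(dv)\,\varrho(dx)$, with
$\mu_x\in\SP_2(\R)$ a Borel family.
\item A set $S\subset\R^2$ is monotone if $(x'-x)(y'-y)\ge0$ for all
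$(x,y),(x',y')\in S$. This property passes to subsets and to the closure.
$C_\varrho$ is the set of plans in $\PR$ with monotone support.
\end{itemize}

\begin{definition}[Distance]
The distance $\W_\varrho$ on $\PR$ is given by
\[
\W_\varrho(\mu,\eta)^2:=\int_\R \W(\mu_x,\eta_x)^2\,\varrho(dx).
\]
\end{definition}

\begin{definition}[Operations]
For $s\in\R$ and $\mu\in\PR$, put $s\mu:=(\pi^1,s\pi^2)\#\mu$. For
$\mu^1,\mu^2\in\PR$, let $\mu^1\oplus\mu^2\subset\PR$ consist of all plans
$(\pi^1,\pi^2+\pi^3)\#\beta$, where $\beta\in\SP_2(\R^3)$ satisfies
\begin{equation}\label{E:adm}
(\pi^1,\pi^2)\#\beta=\mu^1,\qquad(\pi^1,\pi^3)\#\beta=\mu^2.
\end{equation}
A subset of $\PR$ is a \emph{convex cone} if, whenever it contains $\mu^1$ and
$\mu^2$, it contains $s\mu^1$ for every $s\ge0$ and all of $\mu^1\oplus\mu^2$.
\end{definition}

\section{Preliminaries.}\label{S:pre}

\begin{lemma}\label{L:dist}
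Let $\mu\in\PR$ and let $f\in L^2(\mu)$ be Borel. Then $\eta:=(\pi^1,f)\#\mu$
belongs to $\PR$, and $\W_\varrho(\mu,\eta)\le\|f-\pi^2\|_{L^2(\mu)}$.
\end{lemma}

\begin{proof}
The plan $\eta$ has first marginal $\varrho$, finite second moment, and fibres
$\eta_x=f(x,\cdot)\#\mu_x$. The coupling $(\ID,f(x,\cdot))\#\mu_x$ gives
$\W(\mu_x,\eta_x)^2\le\int|f(x,v)-v|^2\,\mu_x(dv)$. Integrate with respect to
$\varrho$.
\end{proof}

\begin{lemma}\label{L:jumps}
If $S\subset\R^2$ is monotone, then the section $S_x:=\{y:(x,y)\in S\}$ has
more than one point for at most countably many $x$.
\end{lemma}

\begin{proof}
For each such $x$ choose a rational $q_x$ strictly between two points of $S_x$.
By monotonicity, $x<x'$ implies $q_x<q_{x'}$. Hence $x\mapsto q_x$ is
injective.
\end{proof}

The \emph{tangent cone} $\TC$ is the $\W_\varrho$-closure in $\PR$ of
\[
K_\varrho:=\big\{\eta\in\PR:\ (\pi^1,\pi^1+\tau\pi^2)\#\eta\in C_\varrho
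\text{ for some }\tau>0\big\}.
\]

\begin{theorem}[Sedjro--Westdickenberg]\label{T:main}
The set $\TC$ is a closed convex cone. A plan $\mu\in\PR$ belongs to $\TC$ if
and only if
\begin{equation}\label{E:rep}
\mu=(\ID,g)\#\bar\varrho+\sum_{a\in A}m_a\,\delta_a\otimes\nu_a
\end{equation}
for some $g\in L^2(\bar\varrho)$ and some Borel probability measures $\nu_a$ on
$\R$.
\end{theorem}

\begin{remark}
In \cite{SW} the sum runs over an unspecified sequence of points, and the
weights are not displayed. The constraint $\pi^1\#\mu=\varrho$ forces the
points and weights to be those in \eqref{E:rep}. The right-hand side of
\eqref{E:rep} lies in $\PR$ precisely when
$\sum_a m_a\int v^2\,d\nu_a<\infty$, so every $g\in L^2(\bar\varrho)$ and every
such family $(\nu_a)$ occurs.
\end{remark}

\section{The plans that split mass only at atoms form a convex cone.}
\label{S:cone}

Let $D_\varrho$ be the set of $\mu\in\PR$ for which there is a Borel function
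$g:\R\to\R$ with
\begin{equation}\label{E:graph}
v=g(x)\quad\text{for $\mu$-a.e. }(x,v)\in A^c\times\R.
\end{equation}
These are exactly the plans in $\PR$ of the form \eqref{E:rep}. Indeed,
\eqref{E:rep} implies \eqref{E:graph}. Conversely, \eqref{E:graph} says that
the restriction of $\mu$ to $A^c\times\R$ is $(\ID,g)\#\bar\varrho$, whence
$g\in L^2(\bar\varrho)$. The restriction to each line $\{a\}\times\R$, $a\in A$,
has mass $m_a$ and so has the form $m_a\,\delta_a\otimes\nu_a$.

\begin{proposition}\label{P:cone}
$D_\varrho$ is a convex cone.
\end{proposition}

\begin{proof}
Let $\mu^1,\mu^2$ satisfy \eqref{E:graph} with $g_1,g_2$. Then $s\mu^1$
satisfies it with $sg_1$, for every $s\in\R$. If $\beta$ is as in
\eqref{E:adm}, then $v_1=g_1(x)$ and $v_2=g_2(x)$ for $\beta$-a.e.
$(x,v_1,v_2)$ with $x\notin A$. Hence $(\pi^1,\pi^2+\pi^3)\#\beta$ satisfies
\eqref{E:graph} with $g_1+g_2$.
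\end{proof}

\section{Characterization of the tangent cone.}\label{S:char}

\begin{proposition}\label{P:nec}
$\TC\subset D_\varrho$.
\end{proposition}

\begin{proof}
Let $\eta\in K_\varrho$, and choose $\tau>0$ such that the support $S$ of
$(\pi^1,\pi^1+\tau\pi^2)\#\eta$ is monotone. For $\varrho$-a.e. $x$, the
measure $\eta_x$ is concentrated on $\{v:x+\tau v\in S_x\}$. By
Lemma~\ref{L:jumps}, it is therefore a Dirac mass for $\bar\varrho$-a.e. $x$.

Now let $\mu\in\PR$ and $g(x):=\int v\,\mu_x(dv)$. The quantity
$\W(\mu_x,\delta_c)^2=\int|v-c|^2\,\mu_x(dv)$ is smallest at $c=g(x)$.
Integrating with respect to $\bar\varrho$, we obtain
\begin{equation}\label{E:lower}
\int_{A^c\times\R}|v-g(x)|^2\,d\mu\le\W_\varrho(\mu,\eta)^2
\qquad\text{for all }\eta\in K_\varrho.
\end{equation}
If $\mu\in\TC$, the right-hand side can be made arbitrarily small, and
\eqref{E:graph} follows.
\end{proof}

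\begin{proposition}\label{P:suf}
$D_\varrho\subset\TC$.
\end{proposition}

\begin{proof}
Let $\mu$ and $g$ satisfy \eqref{E:graph}, and let $\varepsilon>0$. After
setting $g=0$ on $A$, we have
\[
v=g(x)+v\,\ONE_A(x)\quad\text{for $\mu$-a.e. }(x,v),
\]
and in particular $g\in L^2(\varrho)$. Since $A$ is countable, dominated
convergence gives a finite set $F\subset A$ and a number $M>0$ such that
\[
b(x,v):=v\,\ONE_F(x)\,\ONE_{[-M,M]}(v)
\quad\text{satisfies}\quad
\|b-v\,\ONE_A(x)\|_{L^2(\mu)}<\varepsilon.
\]
With the convention $\sgn0=0$, define the bounded step function
\[
h(x):=M\sum_{a\in F}\sgn(x-a).
\]
Let $x<x'$. From $x$ to $x'$ no term $\sgn(\cdot-a)$ decreases, and a term with
$a=x$ or $a=x'$ increases by $1$. Therefore, for all $v,v'\in\R$,
\begin{equation}\label{E:step}
h(x')-h(x)\ \ge\ M\ONE_F(x)+M\ONE_F(x')\ \ge\ b(x,v)-b(x',v').
\end{equation}

Now choose $\varphi\in C_c^\infty(\R)$ with
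$\|\varphi-(g-h)\|_{L^2(\varrho)}<\varepsilon$, and put
\[
f(x,v):=\varphi(x)+h(x)+b(x,v),\qquad \eta:=(\pi^1,f)\#\mu.
\]
By Lemma~\ref{L:dist},
\[
\W_\varrho(\mu,\eta)\le\|\varphi+h-g\|_{L^2(\varrho)}
+\|b-v\,\ONE_A(x)\|_{L^2(\mu)}<2\varepsilon.
\]
It remains to check that $\eta\in K_\varrho$. Take $\tau>0$ with
$\tau\|\varphi'\|_\infty\le1$. For $x<x'$ and all $v,v'$, inequality
\eqref{E:step} gives
\[
\big(x'+\tau f(x',v')\big)-\big(x+\tau f(x,v)\big)
\ \ge\ x'-x+\tau\big(\varphi(x')-\varphi(x)\big)\ \ge\ 0.
\]
So the range of the map $(\pi^1,\pi^1+\tau f)$ is monotone. Its closure is
monotone too, and contains the support of
$(\pi^1,\pi^1+\tau f)\#\mu=(\pi^1,\pi^1+\tau\pi^2)\#\eta$. Thus
$\eta\in K_\varrho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Propositions~\ref{P:nec} and~\ref{P:suf} give $\TC=D_\varrho$, which is the
characterization \eqref{E:rep}. The set $\TC$ is closed by definition, and it
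is a convex cone by Proposition~\ref{P:cone}.
\end{proof}

\begin{remark}
The same argument yields the distance from an arbitrary $\mu\in\PR$ to the
tangent cone:
\[
\min_{\eta\in\TC}\W_\varrho(\mu,\eta)^2
=\int_\R\operatorname{Var}(\mu_x)\,\bar\varrho(dx).
\]
The lower bound is \eqref{E:lower}, which extends from $K_\varrho$ to its
closure. By Lemma~\ref{L:dist} it is attained at
$(\pi^1,f)\#\mu\in D_\varrho$, where $f(x,v)$ equals $v$ for $x\in A$ and the
mean of $\mu_x$ for $x\notin A$.
\end{remark}

\end{document}
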